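\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{problem}{Problem}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\cells}{\mathcal{C}}

\begin{document}
\title{Learning convex bodies in the cross-polytope}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that learning a convex body that fills a quarter of the cross-polytope in $\RR^d$, up to relative symmetric difference $\eps\ge d^{-1/3}$, takes $2^{\tilde\Theta(\sqrt{d/\eps^3})}$ random samples. The lower bound allows membership queries. It improves the exponent $\sqrt{d/\eps}$ that Goyal and Rademacher obtained from cross-polytopes with peaks. The upper bound shows that no family of convex subsets of the cross-polytope does better, apart from logarithmic factors in the exponent.
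\end{abstract}

\section{Introduction}

Suppose that an unknown convex body fills a constant fraction of the cross-polytope $O_d=\{x\in\RR^d:\|x\|_1\le1\}$. How many uniformly random points from the body are needed to recover it, up to an $\eps$ fraction of its volume? Only samples are counted, and running time is unrestricted. We show that the answer is $2^{\tilde\Theta(\sqrt{d/\eps^3})}$.

The question comes from the work of Goyal and Rademacher~\cite{GR}. They attach a low pyramid, called a peak, to some of the $2^d$ facets of $O_d$, and choose these facets by an error correcting code. The resulting bodies lie between $O_d$ and $\frac{d}{d-1}O_d$, so each fills at least a quarter of a cross-polytope. The peaks make up only a $\Theta(1/d)$ fraction of the volume, so this family is hard only for $\eps=O(1/d)$. For larger $\eps$ they take products of such bodies of lower dimension, and obtain the lower bound $2^{\Omega(\sqrt{d/\eps})}$. They give no upper bound. Our aim is to find how much hardness a cross-polytope can hold.

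The closest result in learning theory is that of Klivans, O'Donnell and Servedio~\cite{KOS}: with labeled Gaussian examples, convex sets can be learned from $d^{O(\sqrt d/\eps^2)}$ examples, and $2^{\Omega(\sqrt d)}$ are necessary. Harms and Yoshida~\cite{HY} give the upper bound $(d/\eps)^{O(d)}$ for general product distributions, and Black, Blais and Harms~\cite{BBH} study the ternary cube. For fixed $d$ and $\eps\to0$, the metric entropy of convex bodies was found by Bronshtein~\cite{Bronshtein}. We know of no earlier $2^{o(d)}$ upper bound for the cross-polytope, even for constant $\eps$.

We use the model of~\cite{GR}. The distance $\dist(K,L)$ is the total variation distance between the uniform distributions on $K$ and $L$. A \emph{random oracle} returns a uniform point of $K$, and a \emph{membership oracle} says whether a given point is in $K$. Let $m$ be the uniform probability measure on $O_d$, and let $\mathcal K_d$ be the set of convex bodies $K\subseteq O_d$ with $m(K)\ge1/4$. In the next two theorems $\eps_0>0$ is an absolute constant.

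\begin{theorem}\label{thm:learning}
Let $d^{-1/3}\le\eps\le\eps_0$.
\begin{enumerate}
\item[(a)] There is a distribution on $\mathcal K_d$ with the following property. If a randomized algorithm makes at most $q$ queries to the random and membership oracles of a body $K$ from this distribution, and with probability at least $1/2$ outputs a set within distance $\eps$ of $K$, then
\[
q\ge 2^{\Omega(\sqrt{d/\eps^3})}.
\]
\item[(b)] There is an algorithm that, for every $K\in\mathcal K_d$, makes
\[
2^{O(\sqrt{d/\eps^3}\,\log^5 d)}
\]
queries to the random oracle, and with probability at least $9/10$ outputs a convex body within distance $\eps$ of $K$.
\end{enumerate}
\end{theorem}

Thus $2^{\Omega(d)}$ queries are needed already at error $d^{-1/3}$, where the bound of~\cite{GR} is $2^{\Omega(d^{2/3})}$. Up to logarithmic factors, this is the largest error at which the class is exponentially hard. For constant $\eps$ the exponent $\sqrt d$ is the right one for this class.

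Both parts come from estimating the size of the largest ``code'' made of convex bodies.

\begin{theorem}\label{thm:packing}
Let $M(d,\eps)$ be the largest number of convex bodies in $O_d$ any two of which satisfy $m(K\sd L)>\eps$. For $d^{-1/3}\le\eps\le\eps_0$,
\[
2^{\Omega(\sqrt{d/\eps^3})}\le\log M(d,\eps)\le 2^{O(\sqrt{d/\eps^3}\,\log^5d)}.
\]
\end{theorem}

Our hard family is made by many small random cuts. This idea appears in Nazarov's work~\cite{Nazarov}, and later in \cite{KOS,Eldan,Livshyts,CDNSW}. Our cuts differ in that they follow the faces of the cross-polytope. The upper bound uses Knothe's transport map~\cite{Knothe} and the low-degree method of~\cite{LMN,KOS}. We apply that method to the transport map, rather than to the indicator of the body.

\paragraph{An informal outline of the proofs.}
Scale $O_d$ so that a typical coordinate has order $1$. Most of the volume then lies within $\ell_1$ distance $O(1)$ of the boundary. We prescribe random signs on about $\theta d$ random coordinates, and cut off the face that they define. If the depth of the cut is exponential with mean about $\eps$, then the logarithm of the probability that $x$ is removed is roughly
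\[
\text{constant}-\frac{\text{depth of }x}{\eps}+\theta\cdot\#\{i:|x_i|\le\eps\}.
\]
For a random $x$, the last two terms fluctuate by $1/\eps$ and $\theta\sqrt{\eps d}$. They balance when $\theta d=\sqrt{d/\eps^3}$. With this choice, $2^{\Theta(\theta d)}$ independent cuts leave half of the volume intact and remove an $\Omega(\eps)$ fraction exactly once. We find our peaks in the latter part, and then use a code as in~\cite{GR}.

For the upper bound we write a random point of $K$ as a function of independent variables, and average this function over a slight noise. The average is close to a function of low degree, so it has a short description. Convexity keeps its values in $K$. If the averaging loses little entropy, these values fill almost all of $K$, and the description determines $K$.

Inside an orthant there is a noise that loses very little entropy. But the noise must also change signs, and averaging across a coordinate hyperplane is expensive, because the boundary of $O_d$ has a ridge there. We therefore change signs only of coordinates smaller than about $\eps$, and we undo the direct effect of these changes before averaging. A separate estimate shows that every convex subset of $O_d$ is insensitive to such changes. Signs can be changed in this way at rate about $\sqrt{\eps^3/d}$, which matches the lower bound.

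\section{Preliminaries}\label{sec:prelim}

The letters $C$ and $c$ denote positive absolute constants that may change from line to line. We write $\log$ for the logarithm to base $2$, $\Lambda=\ln d$, $u_+=\max(u,0)$ and $u_-=\max(-u,0)$. We always assume that $d$ is larger than an absolute constant. In the theorems this follows from $d\ge\eps_0^{-3}$. For $K,L\in\mathcal K_d$ we have
\begin{equation}\label{eq:dist}
\tfrac12\,m(K\sd L)\le\dist(K,L)\le4\,m(K\sd L).
\end{equation}

For $K\subseteq O_d$ let $\hat K=\{(\rho x,\rho):x\in K,\ \rho\ge0\}\subseteq\RR^{d+1}$ be the cone over $K$. The \emph{slack} of a point $(y,\rho)$ is $z=\rho-\|y\|_1$, so that $\hat O_d=\{z\ge0\}$. Let $\mu$ be the probability measure with density $2^{-d}e^{-\rho}$ on $\hat O_d$, and let $\lambda$ be the measure with density $\frac12e^{-|t|}$ on $\RR$. We use the following standard description of $\mu$ (see~\cite{BGMN}).
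\begin{itemize}
\item The variables $y_1,\dots,y_d,z$ are independent, each $y_i$ has law $\lambda$, and $z$ is exponential with mean $1$.
\item The point $y/\rho$ is uniform in $O_d$ and independent of $\rho$, which is a sum of $d+1$ independent exponentials. In particular $\mu(\hat K)=m(K)$.
\end{itemize}

We need three facts about log-concave densities. Their linear images and conditional densities are log-concave. A nonnegative log-concave variable $\xi$ with mean $a$ satisfies
\begin{equation}\label{eq:lc}
\EE\xi^4\le Ca^4,\qquad \Pr(\xi\le ta)\le Ct\quad(t\ge0).
\end{equation}
See \cite[Chapter 2]{BGVV} for both. Finally, the value of a log-concave density on $\RR$ at its $u$-quantile is a positive concave function of $u\in(0,1)$~\cite{Bobkov}.

From coding theory we need only the Gilbert--Varshamov bound~\cite{vanLint}: there are at least $2^{ck}$ words in $\{0,1\}^k$ with pairwise Hamming distance at least $k/4$.

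\section{A hard family inside the cross-polytope}

\subsection{Bodies with peaks}

A \emph{body with peaks} consists of a convex body $K_0\subseteq O_d$, the \emph{core}, and disjoint sets $P_1,\dots,P_n\subseteq O_d\setminus K_0$, the \emph{peaks}, such that the union of $K_0$ with any collection of peaks is a convex body. The next lemma is the coding step of~\cite{GR}, for peaks of unequal size.

\begin{lemma}\label{lem:code}
Suppose that every peak has measure at most $\eta$, and that their total measure is $v\ge4\eta$. Then there are at least $2^{cv/\eta}$ convex bodies between $K_0$ and $O_d$ any two of which satisfy $m(K\sd L)\ge v/16$.
\end{lemma}
\begin{proof}
Greedily form $k\ge v/(4\eta)$ disjoint groups of peaks, each of measure between $\eta$ and $2\eta$. For each word of a Gilbert--Varshamov code of length $k$, add to $K_0$ the groups at which the word has a $1$. Two such bodies differ in at least $k/4$ groups.
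\end{proof}

Any convex functions $\ell_1,\dots,\ell_n$ on $\RR^d$ give a body with peaks, provided that the core below has positive volume. Put
\begin{equation}\label{eq:peaks}
\begin{aligned}
K_0&=\{x\in O_d:\ell_j(x)\le0\text{ for all }j\},\\
P_j&=\{x\in O_d:\ell_j(x)>0,\ \ell_j(x)+\ell_k(x)\le0\text{ for all }k\ne j\}.
\end{aligned}
\end{equation}
These sets are disjoint. The union of $K_0$ and the $P_j$ with $j\in A$ is the subset of $O_d$ defined by the convex constraints $\ell_j+\ell_k\le0$ for $j\ne k$, and $\ell_j\le0$ for $j\notin A$.

\subsection{Cutting off random faces}

\begin{proposition}\label{prop:peaks}
For $20\le\beta\le d^{1/3}/5$ there is a body with peaks whose core has measure at least $1/2$, whose peaks have measure at most $\exp(-\sqrt{d\beta^3}/40)$ each, and whose peaks have total measure at least $c/\beta$.
\end{proposition}

In this subsection we replace $O_d$ by $RO_d$, where $R=d+1$, and keep the letter $m$ for its uniform probability measure. A uniform point is then $x=Ry/\rho$ with $(y,\rho)\sim\mu$. Let
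\[
s(x)=R-\|x\|_1,\qquad \theta=\sqrt{\beta^3/d}\le0.1.
\]
Note that $\theta d\ge\beta\sqrt d$.

Choose independent $\xi_1,\dots,\xi_d\in\{-1,0,1\}$, taking each of the values $\pm1$ with probability $\theta/2$. Let $\omega$ be an independent exponential variable with mean $1/\beta$. Define
\[
\ell(x)=\sum_{i:\,\xi_i=0}|x_i|+\sum_i\xi_ix_i-R+\omega
=\omega-s(x)-2\sum_i(\xi_ix_i)_- .
\]
The first expression shows that $\ell$ is convex. Let $D=\{x\in RO_d:\ell(x)>0\}$ be the part that is cut off. By the second expression, for $x\in RO_d$,
\[
p(x):=\Pr(x\in D)=e^{-\beta s(x)}\prod_i\Bigl(1-\frac\theta2+\frac\theta2e^{-2\beta|x_i|}\Bigr),
\]
and
\begin{equation}\label{eq:shift}
\Pr(0<\ell(x)\le1/\beta)=(1-1/e)\,p(x),\qquad \Pr(\ell(x)>-1/\beta)\le e\,p(x).
\end{equation}

\begin{lemma}\label{lem:flat}
There is a set $\Omega$ with $m(\Omega)\ge0.99$ on which $\ln p$ stays in an interval of length $C\beta$, and on which $\ln p\ge-0.6\,\theta d$.
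\end{lemma}
\begin{proof}
We have $\ln p(x)=d\ln(1-\theta/2)-\beta s(x)+\sum_i\varphi(|x_i|)$, where
\[
\varphi(t)=\ln\Bigl(1+\frac{\theta}{2-\theta}e^{-2\beta t}\Bigr),\qquad
0\le\varphi(t)\le\theta e^{-2\beta t},\qquad
|\varphi'(t)|\le2\beta\theta e^{-2\beta t}.
\]
Take $x=Ry/\rho$. The variance of $\sum_i\varphi(|y_i|)$ is at most $d\theta^2/\beta=\beta^2$. With probability at least $0.999$ we have $|R/\rho-1|\le C/\sqrt d\le1/2$. On this event $s(x)\le2z$ and
\[
\sum_i\bigl|\varphi(|x_i|)-\varphi(|y_i|)\bigr|\le\frac{C\beta\theta}{\sqrt d}\sum_i|y_i|e^{-\beta|y_i|}.
\]
The right side has mean at most $C\theta\sqrt d/\beta=C\sqrt\beta$. By the inequalities of Chebyshev and Markov, with probability at least $0.99$ the value $\ln p(x)$ is within $C\beta$ of $d\ln(1-\theta/2)+d\,\EE\varphi(|y_1|)$. This number is at least $-0.52\,\theta d$, and $C\beta\le0.08\,\theta d$.
\end{proof}

\begin{lemma}\label{lem:second}
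$\EE\,m(D)^2\le3e^{-0.7\theta d}$.
\end{lemma}
\begin{proof}
The left side is the probability that two independent uniform points $x=Ry/\rho$ and $x'=Ry'/\rho'$ both lie in $D$. By Chernoff's bound, $\rho,\rho'\le2R$ except with probability $2(2/e)^R\le2e^{-0.3d}$. If $\rho,\rho'\le2R$ and $x,x'\in D$, then
\[
\omega>\tfrac12\sum_i\bigl((\xi_iy_i)_-+(\xi_iy_i')_-\bigr).
\]
This inequality has probability
\[
\Bigl(1-\theta+\theta\Bigl(\frac12+\frac1{2+\beta}\Bigr)^2\Bigr)^d\le e^{-0.7\theta d}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:peaks}]
Choose $t_0$ with
\[
m(\Omega\cap\{\ln p>t_0\})\le0.1\le m(\Omega\cap\{\ln p\ge t_0\}).
\]
By Lemma~\ref{lem:flat}, $t_0\ge-0.6\,\theta d$, and for some $t\ge t_0$ the set $\Omega'=\{t\le\ln p\le t+1\}$ has measure at least $c/\beta$. Since $e^tm(\Omega')\le\EE\,m(D)$, Lemma~\ref{lem:second} gives $e^{-t}\ge20$.

Let $n=\lfloor e^{-t}/10\rfloor$. Take $n$ independent copies $\ell_j$ of $\ell$, with cuts $D_j$, and define the core and peaks by~\eqref{eq:peaks}. Consider
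\[
u=m\Bigl(\bigcup_jD_j\Bigr),\qquad v=\sum_jm(P_j),\qquad Q=\sum_jm(D_j)^2.
\]
Since $n\le e^{0.6\theta d}$, Lemma~\ref{lem:second} gives $\EE Q\le3e^{-0.1\theta d}$. Thus $Q\le e^{-0.05\theta d}$ except with probability $3e^{-0.05\theta d}$.

Next, $\EE u\le0.01+0.1+ne^t\le1/4$. Leaving out the $j$th cut changes $u$ by at most $m(D_j)$, so $\Var\,u\le\EE Q$ by the Efron--Stein inequality. Hence $u\le1/2$ except with probability $48e^{-0.1\theta d}$.

Finally, $x\in P_j$ whenever $0<\ell_j(x)\le1/\beta$ and $\ell_k(x)\le-1/\beta$ for all $k\ne j$. On $\Omega'$ we have $1/20\le np\le e/10$. By~\eqref{eq:shift}, a point of $\Omega'$ lies in a peak with probability at least $(1-1/e)\,np\,(1-enp)\ge c$. So $\EE v\ge c/\beta$. As $v\le1$, we have $v\ge c/(2\beta)$ with probability at least $c/(2\beta)$.

Because $\theta d\ge\beta\sqrt d$, this exceeds the sum of the two failure probabilities. Some outcome therefore satisfies all three bounds. For it, $m(K_0)=1-u\ge1/2$ and $m(P_j)\le\sqrt Q\le e^{-\theta d/40}$.
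\end{proof}

\section{Proof of the lower bounds}

\begin{proof}[Proof of Theorem~\ref{thm:learning}(a) and the lower bound in Theorem~\ref{thm:packing}]
Apply Proposition~\ref{prop:peaks} with $\beta=c_1/\eps$, where $c_1\le1/5$ is so small that the peaks have total measure more than $64\eps$. Take $\eps_0\le c_1/20$. Lemma~\ref{lem:code} gives a family $\mathcal P$ of convex bodies in $O_d$, each of measure at least $1/2$, such that
\[
\log|\mathcal P|\ge2^{c\sqrt{d/\eps^3}},\qquad m(K\sd L)>4\eps\quad\text{for distinct }K,L\in\mathcal P.
\]
This proves the lower bound on $M(d,\eps)$.

Let $K$ be uniform in $\mathcal P$, and consider an algorithm as in Theorem~\ref{thm:learning}(a). A call to the random oracle can be simulated by testing uniform points of $O_d$ for membership until one is accepted. This takes at most two membership queries on average. Stop the simulation if it needs more than $8q$ membership queries in total. By Markov's inequality it still succeeds with probability at least $1/4$.

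Once its internal randomness is fixed, the simulation has at most $2^{8q}$ possible outputs. By~\eqref{eq:dist} and the triangle inequality, each output is within distance $\eps$ of at most one member of $\mathcal P$. Therefore $2^{8q}\ge|\mathcal P|/4$.
\end{proof}

\section{A short description of a convex body}

Throughout this section $r$ is an integer power of $2$ with $1/d\le r\le1/16$, and $K\subseteq O_d$ is a polytope with $\alpha:=m(K)\ge r$. We attach to $K$ a function $S_K$, its \emph{sketch}. There will be few essentially different sketches, and $S_K$ will determine $K$ up to measure $O(r\Lambda^2)$.

\subsection{Measuring the distance from the body}

We first need a convex function that says how far a point is from $\hat K$. It should grow quickly near $\hat K$ and yet have bounded moments. We obtain it by weighting the facets. The last part of the proof adapts an argument with disjoint normal rays from~\cite{Nazarov}.

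\begin{lemma}\label{lem:gauge}
There is a convex function $g=g_K:\RR^{d+1}\to[0,\infty)$ that vanishes on $\hat K$, is $1$-Lipschitz for the $\ell_1$ norm, and satisfies
\[
\int g^4\,d\mu\le C,\qquad \mu(\{g\le t\}\setminus\hat K)\le Ct\quad(t>0).
\]
\end{lemma}
\begin{proof}
If $K=O_d$, take $g=0$. Otherwise write $\hat K=\hat O_d\cap\{\ell_1\le0,\dots,\ell_n\le0\}$. Here the $\ell_j$ are linear forms whose coefficient vectors have $\ell_\infty$ norm $1$, and none of them is redundant. For weights $w\in(0,1]^n$ put
\[
g_w=\max(0,w_1\ell_1,\dots,w_n\ell_n),\qquad A_j(w)=\{w_j\ell_j=g_w>0\}\subseteq\RR^{d+1}.
\]
The $A_j(w)$ are convex cones that overlap only in null sets. Each has positive $\mu$-measure, because $\ell_j$ is not redundant. The conditional mean $a_j(w)=\EE_\mu[\ell_j\mid A_j(w)]$ is positive and continuous in $w$. It is at most $2d+2$, since $\ell_j\le2\rho$ on $\hat O_d$ and $\rho$ is independent of membership in a cone.

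By Brouwer's theorem there is $w\in[1/(2d+2),1]^n$ with $w_j=\min(1,1/a_j(w))$ for all $j$. Let $g=g_w$. Conditioned on $A_j$, the variable $g$ is log-concave with mean at most $1$, and the mean equals $1$ if $w_j<1$. So~\eqref{eq:lc} gives the moment bound. It also shows that the cones with $w_j<1$ contribute at most $Ct$ to $\mu(0<g\le t)$.

Now let $w_j=1$ and $E_j=\hat O_d\cap A_j\cap\{g\le t\}$. Choose a signed coordinate vector $u_j$ with $\ell_j(u_j)=1$. As $g$ is $1$-Lipschitz, moving a point of $A_j$ in direction $u_j$ keeps it in $A_j$ and increases $g$ at unit speed. Hence the sets $E_j+ktu_j$, for $w_j=1$ and integers $0\le k\le1/t$, are disjoint up to null sets. They lie in $\{z\ge-1\}$. The density $2^{-d}e^{-\rho}$ has integral $e$ over this region, and integral at least $\mu(E_j)/e$ over each of these translates of $E_j$. Therefore $\sum_{w_j=1}\mu(E_j)\le e^2t$.
\end{proof}

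\subsection{Two noise operators}

Put
\[
J=[-r,r],\qquad \kappa_t=\frac{r}{\sqrt{dt}},\qquad \kappa=\kappa_r=\sqrt{r/d},
\]
and let $\lambda_J$ be $\lambda$ conditioned on $J$. The first operator, $F$, can change signs. It fixes every point outside $J$, and with probability $\kappa$ it replaces a point of $J$ by a fresh sample from $\lambda_J$.

The second operator, $N$, never changes signs. For $t=2r,4r,\dots,1$ let $I_t=[t/4,t]$ and $I_t^*=[t/8,2t]$. For $t=2$ let $I_2=[1/2,\infty)$ and $I_2^*=[1/4,\infty)$. For each of these $t$ fix a smooth function $b$ with $\ind_{I_t}\le b\le\ind_{I_t^*}$ and $|b'|\le C/t$. We call $b$ and its mirror image \emph{bumps of scale} $t$, and we put $\kappa_b=\kappa_t$. There are $O(\Lambda)$ bumps, and each point lies in at most six of the intervals $\pm I_t^*$.

Let $\lambda_b$ be the probability measure proportional to $b\lambda$. For each bump $b$, the operator $N$ replaces $y$ by a fresh sample from $\lambda_b$ with probability $\kappa_bb(y)$. With the remaining probability it keeps $y$. On functions, with $\bar f_b=\int f\,d\lambda_b$ and $\bar f_J=\int f\,d\lambda_J$,
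\[
Ff=f+\kappa\ind_J\,(\bar f_J-f),\qquad Nf=f+\sum_b\kappa_b\,b\,(\bar f_b-f).
\]
Both operators are self-adjoint on $L^2(\lambda)$, and so preserve $\lambda$. Moreover
\begin{align*}
\langle f,(\Id-F)f\rangle&=\kappa\int_J(f-\bar f_J)^2\,d\lambda,\\
\langle f,(\Id-N)f\rangle&=\sum_b\kappa_b\int b\,(f-\bar f_b)^2\,d\lambda,
\end{align*}
so both have spectrum in $[0,1]$.

\begin{lemma}\label{lem:gap}
If $\int f\,d\lambda=0$, then $\|NFf\|_2\le(1-\delta)\|f\|_2$, where $\delta=c\sqrt{r^3/d}$.
\end{lemma}
\begin{proof}
Consider the chain of intervals $-I_2,\dots,-I_{2r},J,I_{2r},\dots,I_2$, which covers $\RR$. Give $J$ the scale $r$. An interval $I$ of scale $t_I$ has measure $\Theta(t_I)$, and so does its intersection with each neighbor.

Let $h=Ff$, and let $\sigma_I$ be the standard deviation of $h$ conditioned on $I$. The conditional means of $h$ on neighbors $I,I'$ differ by at most $C(\sigma_I+\sigma_{I'})$. Since $h$ has mean zero, Cauchy--Schwarz gives
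\begin{align*}
\|h\|_2^2&\le C\Bigl(\sum_I\sigma_I\Bigr)^2\le\frac C{\sqrt r}\sum_I\sqrt{t_I}\,\sigma_I^2\\
&\le C\sqrt{d/r^3}\,\bigl(\langle h,(\Id-F)h\rangle+\langle h,(\Id-N)h\rangle\bigr).
\end{align*}
As the spectra lie in $[0,1]$, the two inner products are at most $\|f\|_2^2-\|h\|_2^2$ and $\|h\|_2^2-\|Nh\|_2^2$ respectively. Hence $\|Nh\|_2^2\le C\sqrt{d/r^3}\,(\|f\|_2^2-\|Nh\|_2^2)$, which gives the claim.
\end{proof}

The next lemma says that averaging a transport map by $N$ loses little entropy. The loss has no first-order term when the map is the identity, because $\lambda$ is log-linear on each half-line.

\begin{lemma}\label{lem:oned}
Let $\nu$ be a log-concave probability density on $\RR$, with relative entropy $k$ with respect to $\lambda$. Let $T$ be the increasing map that pushes $\lambda$ to $\nu$.
\begin{enumerate}
\item[(i)] We have $\frac12T'\le(NT)'\le\frac32T'$, and
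\[
\int\ln\frac{(NT)'}{T'}\,d\lambda\ge-Cr\sqrt{\frac{\Lambda k}{d}}-\frac{Cr^2\Lambda}{d}.
\]
\item[(ii)] We have $\lambda(J\sd T^{-1}J)\le C\sqrt k$, and $|T(y)-y|\le C(\sqrt k+k)$ for $y\in J$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $j(u)$ be the value of $\nu$ at its $u$-quantile. For $y\ge0$ we have $T'(y)=(1-u)/j(u)$, where $u=1-e^{-y}/2$. Since $j$ is positive and concave, $j(u)/(1-u)$ is nondecreasing and $j(u)/u$ is nonincreasing. So on $[0,\infty)$ the function $T'$ is nonincreasing and $(2e^y-1)T'(y)$ is nondecreasing. In particular
\begin{equation}\label{eq:ratio}
T'(w)\le T'(0)\le15\,T'(y)\qquad(w\ge0,\ 0\le y\le2).
\end{equation}
The negative half-line is symmetric, so $T$ is $C^1$ and Lipschitz.

Put $\phi=\min(1,|\ln T'|)$. As in Talagrand's transport inequality~\cite{Talagrand}, the bound $|T(y)|-|y|\ge\mathrm{sign}(y)(T(y)-y)$ and integration by parts give
\begin{equation}\label{eq:tal}
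k=\int\bigl(|T|-|y|-\ln T'\bigr)\,d\lambda\ge\int(T'-1-\ln T')\,d\lambda\ge c\int\phi^2\,d\lambda.
\end{equation}

(i) Differentiating gives $(NT)'=(1+\eta)T'$, where $\eta=\sum_b\kappa_b\eta_b$ and
\[
\eta_b(y)=-b(y)+b'(y)\int\!\!\int_y^{y'}\frac{T'(w)}{T'(y)}\,dw\,d\lambda_b(y').
\]
Consider a bump of scale $t$, say on the positive side. Where $b'(y)\ne0$ we have $y\le2$ and $\int|y'-y|\,d\lambda_b(y')\le Ct$. So~\eqref{eq:ratio} gives $|\eta_b|\le C\ind_{I_t^*}$. It follows that $|\eta|\le C\kappa\le1/2$ and
\[
\int\eta^2\,d\lambda\le C\sum_t\kappa_t^2\,t\le Cr^2\Lambda/d.
\]

If the ratio $T'(w)/T'(y)$ is replaced by $1$, then $\eta_b$ becomes the derivative of $b(y)(\bar y-y)$, where $\bar y$ is the mean of $\lambda_b$. Integrating by parts on the half-line, the $\lambda$-integral of this derivative is $\int b(y)(\bar y-y)\,d\lambda=0$.

To bound the error of this replacement, note that~\eqref{eq:ratio} gives
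\[
|T'(w)/T'(y)-1|\le C\bigl(\phi(w)+\phi(y)\bigr).
\]
Also, where $b'(y)\ne0$, the $\lambda_b$-probability that $w$ lies between $y$ and $y'$ is at most $Ce^{-w}\ind_{I_t^*}(w)$. Since $|b'|\le C/t$ and $\int|b'|\,d\lambda\le C$, we get
\[
\Bigl|\int\eta_b\,d\lambda\Bigr|\le C\int_{I_t^*}\phi\,d\lambda\le C\sqrt t\,\Bigl(\int_{I_t^*}\phi^2\,d\lambda\Bigr)^{1/2}.
\]
Multiply by $\kappa_t$ and sum over the $O(\Lambda)$ bumps. Cauchy--Schwarz and~\eqref{eq:tal} give $|\int\eta\,d\lambda|\le Cr\sqrt{\Lambda k/d}$. Now use $\ln(1+\eta)\ge\eta-\eta^2$.

(ii) By Pinsker's inequality, the distribution functions of $\nu$ and $\lambda$ differ by at most $\sqrt k$. This gives the first bound, and it gives the second when $k$ is below a small constant. For larger $k$, use the inequality $k\ge\nu(A)\ln(1/\lambda(A))-\ln2$ with $A=[T(1),\infty)$, for which $\nu(A)=1/(2e)$. It yields $T(1)\le C(1+k)$. In the same way $T(-1)\ge-C(1+k)$.
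\end{proof}

\subsection{Resampling small coordinates}

We now show that $F$ rarely moves a point of $\hat K$ far from $\hat K$, provided that the slack is kept fixed.

\begin{lemma}\label{lem:small}
Let $X$ have law $\mu$ conditioned on $\hat K$. Obtain $X^*$ by applying $F$ independently to the first $d$ coordinates of $X$, and choosing the last coordinate so that the slack is unchanged. Then, for an absolute constant $C_0$,
\[
\EE\bigl(g(X^*)-C_0r\bigr)_+\le Cr^2\Lambda/\alpha.
\]
\end{lemma}
\begin{proof}
Let $G(y,z)=g(y,\|y\|_1+z)$. Until the last step, expectations refer to the unconditioned measure, under which $y_1,\dots,y_d,z$ are independent. Let $f_i(t)$ be the value of $G$ when $y_i$ is replaced by $t$. It is nonnegative, $2$-Lipschitz, and convex on each of the two half-lines. We work on $t\ge0$ and write $f_i'$ for the right derivative.

Let $\tau$ be smooth with compact support in $(0,6)$, and let $\Theta$ be smooth on $[0,\infty)$. The function $\psi(t)=2e^t\tau''(t)$ has $\lambda$-mean zero. So independence and Cauchy--Schwarz give
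\begin{equation}\label{eq:test}
\sum_i\EE\int\tau''\,\Theta(f_i)\,dt=\EE\Bigl[\Theta(G)\sum_i\psi(y_i)\Bigr]
\le C\sqrt d\,\|\Theta(G)\|_2\Bigl(\int(\tau'')^2dt\Bigr)^{1/2}.
\end{equation}
On the left, integration by parts gives
\begin{equation}\label{eq:parts}
\int\tau''\,\Theta(f_i)\,dt=\int\tau\,\Theta'(f_i)\,df_i'+\int\tau\,\Theta''(f_i)\,(f_i')^2\,dt,
\end{equation}
and $df_i'$ is a nonnegative measure.

Set $B=2000$ and
\[
a_t=B\max(t,r),\qquad A(t)=\sum_i\EE\,\frac{f_i'(t)^2}{a_t+f_i(0)}.
\]

\emph{Claim:} $A(t)\le C\Lambda\sqrt d\;t^{-3/2}$ for $0<t\le4$.

\emph{Proof of claim:} First take $\Theta(v)=v^2$ and a fixed $\tau\ge\ind_{[1/2,5]}$. By~\eqref{eq:test}, \eqref{eq:parts} and Lemma~\ref{lem:gauge}, $\sum_i\EE\int_{1/2}^5(f_i')^2\le C\sqrt d$. As $f_i'$ is monotone, $f_i'(t)^2\le2\int_{1/2}^5(f_i')^2$ for $1\le t\le4$. This proves the claim for such $t$.

For $t<1$ take $\Theta(v)=\ln(1+v/a_t)$, so that $\|\Theta(G)\|_2\le C\Lambda$. Choose $\tau$ with $\ind_{[t,2t]}\le\tau\le\ind_{[t/2,4t]}$ and $|\tau''|\le C/t^2$. Put $w_i=a_t+f_i(0)\ge Bt$. On $[0,4t]$, the Lipschitz bound keeps $a_t+f_i$ between $w_i/2$ and $3w_i/2$. So~\eqref{eq:parts} is at least
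\[
\frac23\cdot\frac{f_i'(2t)-f_i'(t)}{w_i}-\frac{16}{B}\cdot\frac{f_i'(t/2)^2+f_i'(4t)^2}{w_i}.
\]
Since $|f_i'|\le2$, we also have $f_i'(t)^2\le f_i'(2t)^2+4(f_i'(2t)-f_i'(t))$. Combine these two bounds with~\eqref{eq:test}, using $a_{t/2}\le a_t$, $a_{2t}\le2a_t$ and $a_{4t}\le4a_t$. The result is
\[
A(t)\le2A(2t)+\frac{96}{B}\bigl(A(t/2)+4A(4t)\bigr)+C\Lambda\sqrt d\;t^{-3/2}.
\]
The number $A^*=\sup_{0<t\le4}t^{3/2}A(t)$ is finite, because $A(t)\le4d/(Br)$. The two cases together give
\[
A^*\le\Bigl(2^{-1/2}+\frac{96}{B}\bigl(2^{3/2}+\tfrac12\bigr)\Bigr)A^*+C\Lambda\sqrt d\le0.9A^*+C\Lambda\sqrt d.
\]
This proves the claim.

Let $H=\sqrt{Br+G}$ and
\[
o_i=\sup_{t\in J}\Bigl|\sqrt{Br+f_i(t)}-\sqrt{Br+f_i(0)}\Bigr|.
\]
The supremum over $0\le t\le r$ is at most $\int_0^r|f_i'(t)|\,dt/\sqrt{Br+f_i(0)}$. By Minkowski's inequality and the claim, the second moments of these integrals sum to at most $(\int_0^r\sqrt{A(t)}\,dt)^2\le C\Lambda\sqrt{dr}$. The negative half-line is treated in the same way. So $\sum_i\EE o_i^2\le C\Lambda\sqrt{dr}$.

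Let $F_i$ be $F$ acting on the $i$th coordinate, and let $y^*$ result from applying all the $F_i$ to $y$. These operators commute and have spectrum in $[0,1]$, and $o_i$ does not depend on $y_i$. Hence
\begin{align*}
\EE\bigl(H(y^*,z)-H(y,z)\bigr)^2
&=2\langle H,(\Id-F_1\cdots F_d)H\rangle\le2\sum_i\langle H,(\Id-F_i)H\rangle\\
&\le2\kappa\,\lambda(J)\sum_i\EE o_i^2\le Cr^2\Lambda.
\end{align*}
If $G(y,z)=0$, then $(G(y^*,z)-4Br)_+\le4(H(y^*,z)-H(y,z))^2$. Conditioning on $\hat K$ costs a factor $1/\alpha$, and the lemma follows with $C_0=4B$.
\end{proof}

\subsection{The sketch}

Let $\pi$ be the product of $d$ copies of $\lambda$ and one exponential law with mean $1$. Let $\nu$ be $\mu$ conditioned on $\hat K$, and let $T$ be the Knothe map from $\pi$ to $\nu$. That is, $T_i(v_{<i},\cdot)$ is the increasing map from the $i$th factor of $\pi$ to the law under $\nu$ of the $i$th coordinate, given that the earlier coordinates are $T_1(v),\dots,T_{i-1}(v)$.

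These conditional laws are log-concave. For $i\le d$, let $k_i=k_i(v_{<i})$ be the relative entropy of the $i$th one with respect to $\lambda$. By the chain rule,
\begin{equation}\label{eq:chain}
\sum_{i\le d}\EE k_i\le\ln(1/\alpha)\le\Lambda.
\end{equation}

We now run the following experiment. Draw $Y\sim\pi$. Independently for each $i\le d$, obtain $U_i$ from $Y_i$ by the noise $N$, and then $V_i$ from $U_i$ by the noise $F$. Put $V_{d+1}=Y_{d+1}$. Then $V\sim\pi$, so $X=T(V)$ has law $\nu$. Let $\zeta$ be the slack of $X$, and define
\[
\tilde X_i=T_i(V_{<i},U_i)\quad(i\le d),\qquad \tilde X_{d+1}=\zeta+\sum_{i\le d}|\tilde X_i|.
\]
Thus $\tilde X_i$ feels $F$ in the earlier coordinates, but not in its own. The point $\tilde X$ lies in $\hat O_d$. For $i\le d$ the variables $\tilde X_i$ and $X_i$ have the same law, so
\begin{equation}\label{eq:mean}
\EE\tilde X_{d+1}=\EE X_{d+1}.
\end{equation}
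The variables $|X_i|$ and $\zeta$ are at most $X_{d+1}$, which has the law of $\rho$. So they have $L^2$ norm at most $2d$, and every coordinate of $\tilde X$ has $L^2$ norm at most $4d^2$.

Divide the support of each factor of $\pi$ into $d^{16}$ intervals of equal probability, called \emph{cells}. Let $\cells$ be the list of cells containing $Y_1,\dots,Y_{d+1}$. The sketch of $K$ is
\[
S_K=\EE[\tilde X\mid\cells].
\]
It takes values in $\hat O_d$. Neither $\pi$ nor the cells depend on $K$, so all sketches are functions on the same probability space.

\begin{lemma}\label{lem:few}
The polytopes $K\subseteq O_d$ with $m(K)\ge r$ can be divided into at most $\exp\exp(C\Lambda^2\sqrt{d/r^3})$ classes, so that $\EE\|S_K-S_L\|_1\le d^{-4}$ whenever $K$ and $L$ are in the same class.
\end{lemma}
\begin{proof}
Let $\Pi$ average a function of one variable over cells. Each coordinate of $S_K$ is a sum of at most $d+1$ functions of the form
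\[
\bigl((\Pi NF)^{\otimes(i-1)}\otimes\Pi N\bigr)f\qquad\text{or}\qquad\bigl((\Pi NF)^{\otimes d}\otimes\Pi\bigr)f,
\]
where $f$ is $T_i$, $|T_i|$ or the slack of $T$. In each case $\|f\|_2\le2d$. All the one-variable operators here are contractions that fix constants and preserve means. By Lemma~\ref{lem:gap}, $\Pi NF$ has norm at most $1-\delta$ on functions of mean zero.

Use the orthogonal (Hoeffding) decomposition of $L^2(\pi)$ indexed by sets of coordinates, and let $n=\lceil10\Lambda/\delta\rceil$. In each coordinate of $S_K$, the part indexed by sets of size more than $n+1$ has norm at most $4d^2(1-\delta)^n\le d^{-7}$. The remaining part has norm at most $4d^2$. It lies in a fixed space of dimension at most
\[
\bigl((d+1)d^{16}\bigr)^{n+1}\le\exp(C\Lambda^2/\delta).
\]
A ball of radius $4d^2$ in dimension $k$ can be divided into $(Cd^9)^k$ sets of diameter at most $d^{-7}$. Doing this for each of the $d+1$ coordinates gives the classes.
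\end{proof}

The next two lemmas say that the sketch stays near $\hat K$, and that it spreads over almost all of $\hat K$.

\begin{lemma}\label{lem:near}
$\Pr\bigl(g_K(S_K)>(C_0+3)r\bigr)\le Cr\Lambda/\alpha$.
\end{lemma}
\begin{proof}
We couple $\tilde X$ with the point $X^*$ of Lemma~\ref{lem:small}. For $i\le d$, take an independent coin $\chi_i\in\{0,1\}$ with mean $\kappa$ and an independent $W_i\sim\lambda_J$. Realize the step from $U_i$ to $V_i$ as follows:
\[
(V_i,W_i')=\begin{cases}(W_i,U_i)&\text{if $\chi_i=1$ and $U_i\in J$,}\\(U_i,W_i)&\text{otherwise.}\end{cases}
\]
The exchange preserves $\lambda\otimes\lambda_J$, so $V$, $\chi$ and $W'$ are independent. Let $X_i^*=W_i'$ if $\chi_i=1$ and $X_i\in J$, and let $X_i^*=X_i$ otherwise. Give $X^*$ the slack $\zeta$. Then $(X,X^*)$ has the law described in Lemma~\ref{lem:small}.

Put $\Delta=\sum_{i\le d}|\tilde X_i-X_i^*|$, so that $\|\tilde X-X^*\|_1\le2\Delta$. Since $g$ is convex and $1$-Lipschitz,
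\[
g(S_K)\le C_0r+\EE\bigl[(g(X^*)-C_0r)_+\mid\cells\bigr]+2\,\EE[\Delta\mid\cells].
\]
By Lemma~\ref{lem:small}, the middle term exceeds $r$ with probability at most $Cr\Lambda/\alpha$. It remains to show that $\EE[\Delta\mid\cells]>r$ with probability at most $Cr\Lambda$.

If $\chi_i=0$, then $\tilde X_i=X_i^*$. Let $u_i$ be the value that $|\tilde X_i-X_i^*|$ would take if $\chi_i$ were $1$. It is a function of $(V_{<i},U_i,W_i)$, and $\chi_i$ is independent of $(V_{<i},U_i,W_i,Y)$. Hence
\begin{equation}\label{eq:coin}
\EE[\Delta\mid\cells]=\kappa\,\EE\Bigl[\sum_iu_i\Bigm|\cells\Bigr].
\end{equation}

Let $\mathcal F_i$ be generated by the $(U_j,W_j,\chi_j)$ with $j\le i$. Condition on $\mathcal F_{i-1}$, and write $T_i(\cdot)$ for $T_i(V_{<i},\cdot)$. Let $(v,w)$ be the value that $(V_i,W_i')$ would take if $\chi_i$ were $1$. It has law $\lambda\otimes\lambda_J$. In that case $\tilde X_i$ is $T_i(w)$ if $v\in J$, and $T_i(v)$ otherwise. Likewise $X_i^*$ is $w$ if $T_i(v)\in J$, and $T_i(v)$ otherwise. By Lemma~\ref{lem:oned}(ii), $u_i\le u_i'+u_i''$, where
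\[
u_i'=C\sqrt{k_i}\,\ind\{v\in J\}+2r\,\ind\{v\in J\sd T_i^{-1}J\},\qquad u_i''=Ck_i\,\ind\{v\in J\},
\]
and
\[
\EE[u_i'\mid\mathcal F_{i-1}]\le Cr\sqrt{k_i},\qquad \EE[(u_i')^2\mid\mathcal F_{i-1}]\le Crk_i+Cr^2\sqrt{k_i}.
\]
Split $\sum_iu_i'$ into the sum of its conditional means and a martingale. By~\eqref{eq:chain}, Cauchy--Schwarz and $r\ge1/d$,
\[
\Bigl\|\sum_iu_i'\Bigr\|_2\le Cr\sqrt{d\Lambda}+C\bigl(r\Lambda+r^2\sqrt{d\Lambda}\bigr)^{1/2}\le Cr\sqrt{d\Lambda}.
\]
Also $\EE\sum_iu_i''\le Cr\Lambda$. So~\eqref{eq:coin} is at most the sum of two nonnegative variables. The first has second moment at most $C\kappa^2r^2d\Lambda=Cr^3\Lambda$, and the second has mean at most $C\kappa r\Lambda\le Cr^2\Lambda$. Each exceeds $r/2$ with probability at most $Cr\Lambda$.
\end{proof}

Let $\mu'$ be the measure on $\RR^{d+1}$ with density $2^{-d}\exp(-\rho-2z_-)$. It agrees with $\mu$ on $\hat O_d$, has total mass $2$, and satisfies $\mu'(-r\le z<0)\le r$.

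\begin{lemma}\label{lem:spread}
There is a function $Z$ of $Y$, with $\EE\|Z-S_K\|_1\le d^{-4}$, whose law has a density $f$ with respect to $\mu'$ such that
\[
\EE\ln f(Z)\le\ln(1/\alpha)+Cr\Lambda.
\]
\end{lemma}
\begin{proof}
For $i\le d+1$, let $Z_i$ be the conditional mean of $\tilde X_i$ given $Y_i$ and the cells of $Y_1,\dots,Y_{i-1}$. Fix those cells and regard $Z_i$ as a function of $Y_i$. For $i\le d$ it is an average of the functions $NT_i(V_{<i},\cdot)$. For $i=d+1$ it is a constant plus an average of the functions $T_{d+1}(V_{\le d},\cdot)$. By Lemma~\ref{lem:oned}(i) and Tonelli's theorem, $Z_i$ is locally absolutely continuous in $Y_i$, with positive derivative.

The $i$th coordinate of $S_K$ is the average of $Z_i$ over the cell of $Y_i$. With $k$ cells of equal probability, an increasing function $\varphi$ satisfies $\|\varphi-\Pi\varphi\|_1\le C\|\varphi\|_2/\sqrt k$. Indeed, the two extreme cells are handled by Cauchy--Schwarz, and the oscillations on the other cells sum to at most $2\sqrt k\,\|\varphi\|_2$. Taking $k=d^{16}$ gives $\EE\|Z-S_K\|_1\le Cd^3d^{-8}\le d^{-4}$.

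The maps $T$ and $Y\mapsto Z$ are triangular and strictly increasing in the diagonal variable. Changing variables one coordinate at a time shows that $Z$ has a density, and that the differential entropies are
\[
h(X)=h(\pi)+\sum_{i\le d+1}\EE\ln\partial_iT_i,\qquad h(Z)=h(\pi)+\sum_{i\le d+1}\EE\ln\partial_iZ_i.
\]
The terms of the first sum are finite, because $h(X)$ is finite, $\EE\,\partial_iT_i\le\EE|X_i|$ for $i\le d$, and $\partial_{d+1}T_{d+1}\le1$.

For $i\le d$, the vector $V_{<i}$ has law $\lambda^{i-1}$ and is independent of $Y_i$. By Jensen's inequality and Lemma~\ref{lem:oned}(i),
\begin{align*}
\EE\ln\partial_iZ_i&\ge\EE\ln\bigl(NT_i(V_{<i},\cdot)\bigr)'(Y_i)\\
&\ge\EE\ln\partial_iT_i-Cr\sqrt{\Lambda/d}\;\EE\sqrt{k_i}-Cr^2\Lambda/d.
\end{align*}
For $i=d+1$, Jensen's inequality shows that there is no loss. By~\eqref{eq:chain}, $\sum_i\EE\sqrt{k_i}\le\sqrt{d\Lambda}$. Therefore $h(Z)\ge h(X)-Cr\Lambda$.

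Finally, $h(X)=\ln\alpha+d\ln2+\EE X_{d+1}$, and $\EE Z_{d+1}=\EE X_{d+1}$ by~\eqref{eq:mean}. Since $S_K\in\hat O_d$, the negative part of the slack of $Z$ is at most $\|Z-S_K\|_1$. Hence
\[
\EE\ln f(Z)\le-h(Z)+d\ln2+\EE Z_{d+1}+2d^{-4}\le\ln(1/\alpha)+Cr\Lambda.\qedhere
\]
\end{proof}

\section{Proof of the upper bounds}

The upper bound in Theorem~\ref{thm:packing} follows at once from the next statement.

\begin{proposition}\label{prop:cover}
For $d^{-1/2}\le\eps\le1$, the convex subsets of $O_d$ can be divided into at most $\exp\exp(C\sqrt{d/\eps^3}\,\Lambda^5)$ classes, so that $m(K\sd L)\le\eps$ within each class.
\end{proposition}
\begin{proof}
Refine the classes of Lemma~\ref{lem:few} so that the measures of the bodies in a class differ by a factor of at most $2$. This multiplies the number of classes by $O(\Lambda)$. Let $K$ and $L$ be polytopes in one class, and let $\alpha=m(K)$. We claim that
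\begin{equation}\label{eq:goal}
m(K\setminus L)\le Cr\Lambda^2.
\end{equation}

Let $E$ be the set of points of $\RR^{d+1}$ with slack at least $-r$ at which both $g_K$ and $g_L$ are at most $(C_0+5)r$. By Lemma~\ref{lem:gauge},
\begin{equation}\label{eq:E}
\mu'(E)\le m(K\cap L)+Cr.
\end{equation}
Take $Z$ from Lemma~\ref{lem:spread}, applied to $K$. We have $Z\in E$ whenever $g_K(S_K)$ and $g_L(S_L)$ are at most $(C_0+3)r$, and $\|Z-S_K\|_1$ and $\|S_K-S_L\|_1$ are at most $r$. By Lemma~\ref{lem:near} and Markov's inequality,
\[
p:=\Pr(Z\notin E)\le p_0:=Cr\Lambda/\alpha.
\]
If $p_0\ge1/2$, then $\alpha\le Cr\Lambda$ and~\eqref{eq:goal} is trivial. Otherwise, the log-sum inequality for $E$ and its complement gives
\[
(1-p)\ln\frac{1-p}{\mu'(E)}+p\ln\frac p2\le\EE\ln f(Z)\le\ln\frac1\alpha+Cr\Lambda.
\]
Rearranging, and using $\alpha\ge1/d$ and $1/d\le p_0<1/2$, we obtain
\[
(1-p)\ln\frac{\alpha}{\mu'(E)}\le Cr\Lambda+p\ln\frac2\alpha+p\ln\frac1p+(1-p)\ln\frac1{1-p}\le Cp_0\Lambda.
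\]
Hence $\alpha-\mu'(E)\le\alpha\ln(\alpha/\mu'(E))\le Cr\Lambda^2$. Together with~\eqref{eq:E}, this proves~\eqref{eq:goal}. By symmetry, $m(K\sd L)\le Cr\Lambda^2$.

Put all convex sets of measure at most $2r$ into one new class. Assign every other convex set to the class of a polytope inside it that misses measure at most $r$. All classes still have diameter at most $Cr\Lambda^2$. Now take $r$ to be the largest power of $2$ not exceeding $c\eps/\Lambda^2$. Then $1/d\le r\le1/16$, the diameters are at most $\eps$, and $\Lambda^2\sqrt{d/r^3}\le C\sqrt{d/\eps^3}\,\Lambda^5$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:learning}(b)]
Apply Proposition~\ref{prop:cover} with $\eps/16$, and choose a member of $\mathcal K_d$ from each class that has one. By~\eqref{eq:dist}, every $K\in\mathcal K_d$ is within distance $\eps/4$ of one of the $n$ chosen bodies.

We use the minimum distance estimate \cite[Chapter 6]{DL}. Given $n$ candidate densities and $O(\eps^{-2}\log n)$ samples from an unknown density, it selects a candidate. With probability at least $9/10$, the total variation error of this candidate is at most three times that of the best one, plus $\eps/4$. Applying it to the uniform densities on the chosen bodies proves the theorem.
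\end{proof}

\section{Discussion}

Proposition~\ref{prop:cover} assumes nothing about volumes. So our bounds also hold in the setting of~\cite{KOS}, with the Gaussian replaced by $m$. For $d^{-1/3}\le\eps\le\eps_0$, learning an arbitrary convex set to error $\eps$ from labeled uniform points of $O_d$ takes $2^{\tilde\Theta(\sqrt{d/\eps^3})}$ examples. For the upper bound, minimize the empirical error over representatives of classes of diameter $\eps/2$. For the lower bound, note that a labeled example costs one membership query.

After scaling, the inner family of~\cite{GR} is a body with exponentially small peaks of total measure $\Theta(1/d)$. Our results show how far this figure can be raised.

\begin{corollary}
There is a body with peaks in $O_d$ whose peaks have measure at most $2^{-d/500}$ each and $\Omega(d^{-1/3})$ in total. In any body with peaks in $O_d$, the peaks of measure at most $2^{-d/500}$ have total measure $O(d^{-1/3}\log^{10/3}d)$.
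\end{corollary}
\begin{proof}
The first statement is Proposition~\ref{prop:peaks} with $\beta=d^{1/3}/5$. For the second, let $v$ be the total measure, and assume $v\ge32d^{-1/2}$. Compare Lemma~\ref{lem:code} with Proposition~\ref{prop:cover} for $\eps=v/32$. This gives $d\le C\sqrt{d/v^3}\,\Lambda^5$, as required.
\end{proof}

Our upper bound concerns subsets of one known cross-polytope, and it leaves a factor $\log^5d$ in the exponent. It says nothing about unrestricted convex bodies, and it does not cover the product bodies of~\cite{GR}. The proof uses that a point has a single slack, whereas a point of a product has one for each factor.

\begin{problem}
Does the upper bound of Theorem~\ref{thm:packing} hold for the convex subsets of every product $O_{n_1}\times\dots\times O_{n_k}$ with $n_1+\dots+n_k=d$?
\end{problem}

\end{document}
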